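# Sharp Efficiency Ceilings for the Polynomial Maximization Method under Unimodal and Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with i.i.d. errors that have finite moments of order $2S$, the degree-$S$ polynomial maximization method (PMM) has asymptotic slope efficiency $1/g_S$ relative to least squares. Degree two is second-order least squares (SLS). We prove that $1/g_S\le\binom{S+2}{3}^2$ for every $S$ and every unimodal error law, symmetric or not. One family of laws approaches the bound at all degrees, so the constants $16,100,400,\dots$ are best possible. For log-concave errors the supremum of $1/g_S$ is $c_*S^2+O(S^{3/2})$, with an explicit constant $c_*\approx0.1855$ attained by a truncated exponential law. For symmetric log-concave errors the uniform law is a maximizer at every degree. The unimodal bound also gives a finite-sample Gauss–Markov inequality for unbiased polynomial estimators under independent errors.

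**Keywords:** polynomial maximization method · second-order least squares · asymptotic efficiency · unimodality · log-concavity · Markov-type inequalities

## 1 Introduction

When regression errors are not Gaussian, powers of the residual carry information about the slope that ordinary least squares (OLS) leaves unused. PMM (Kunchenko, 2002) combines the first $S$ powers optimally and multiplies the asymptotic OLS variance by a coefficient $g_S\le1$. Zabolotnii (2026a) identifies degree two with the SLS estimator of Wang and Leblanc (2008) and evaluates degree three. His largest population efficiencies are $1/g_2=2$ and $1/g_3=3$ for exponential errors, and $1/g_3=10/3$ for uniform errors.

These numbers describe individual laws, and that paper leaves explicit constants for $S\ge4$ open. We ask how far the gains can go. Over all laws they are unbounded already at degree two. However, every parametric law examined there is unimodal, and most are log-concave. On these two classes the question has a finite answer.

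We consider i.i.d. errors with finite moments of order $2S$. Efficiencies are large-sample limits at a fixed degree and a fixed law. There are four results.

(i) *The unimodal ceiling.* The supremum of $1/g_S$ over unimodal laws is exactly $\binom{S+2}{3}^2$ for every $S$ (Theorem 1).

(ii) *A finite-sample lower bound.* With independent unimodal errors, no unbiased estimator that is a polynomial of degree at most $S$ in each observation improves on weighted least squares by more than this factor (Corollary 1).

(iii) *The log-concave ceiling.* Over log-concave laws the supremum is $c_*S^2+O(S^{3/2})$ (Theorem 2). The constant exceeds the value $1/6$ given by the uniform law.

(iv) *Optimality of the uniform example.* Among symmetric log-concave laws, the uniform maximizes $1/g_S$ at every degree (Theorem 3). In particular, $10/3$ cannot be improved at degree three in this class.

Section 2 gives notation and earlier work. Sections 3 and 4 treat unimodal and log-concave errors, Section 5 evaluates examples, and Section 6 states limitations. Full proofs are in the Supplement, which follows the conclusion.

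## 2 Background and literature map

### 2.1 Notation

The model is $y_i=\beta_0+\beta_1x_i+e_i$, $i=1,\dots,N$. The error has variance $\sigma^2$, skewness $\gamma_3$ and excess kurtosis $\gamma_4$. We write $\mathcal P_S$ for the real polynomials of degree at most $S$, and $P_j$ for the Legendre polynomials, with $P_j(1)=1$. Standard formulas for Legendre and Jacobi polynomials are taken from Szegő (1975). Put
$$R_S=1/g_S,\qquad B_S=\binom{S+2}{3}=\frac{S(S+1)(S+2)}6 .$$

### 2.2 The efficiency as an extremal problem

Let $F_S$ be the covariance matrix of $(e,\dots,e^S)$ and let $\mathbf b_k=k\,\mathbb Ee^{k-1}$. Then $R_S=\sigma^2\mathbf b^\top F_S^{-1}\mathbf b$. If the regressor is non-degenerate and has finite moments of order $2S$, this is also the asymptotic efficiency of the feasible plug-in estimator (Zabolotnii, 2026a, Proposition 3). Maximizing over non-constant $p\in\mathcal P_S$,
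$$\frac{R_S}{\sigma^2}=\max_p\frac{(\mathbb Ep'(e))^2}{\operatorname{Var}p(e)}=\max_p\frac{(\mathbb Ep'(e))^2}{\mathbb Ep(e)^2}=\max_p\ \mathbb E\,[2p'(e)-p(e)^2].\tag{1}$$

Thus $R_S$ is invariant under affine changes of $e$, and examples need not be centered. It is continuous in the first $2S$ moments wherever $F_S$ is non-singular. At degree two, $g_2=1-\gamma_3^2/(2+\gamma_4)$. For uniform errors, a Legendre expansion in (1) shows that $R_S$ equals
$$U_S=\frac13\sum_{j\le S,\ j\text{ odd}}(2j+1),\qquad\text{so that}\quad U_S=U_{S+1}=\frac{(S+1)(S+2)}6\quad(S\text{ odd}).\tag{2}$$

### 2.3 Earlier work: three strands

*Kagan (1976) and Zabolotnii (2026a–c).* The quantity (1) is Kagan's Fisher information in a finite-dimensional space. It governs polynomial Pitman estimators (Kagan et al., 2013) and satisfies a Cramér–Rao inequality, which we use in Corollary 1. The sequels to Zabolotnii (2026a), on nonlinear signals and on optimal design, take $g_S$ as an input. The model for bounding a relative efficiency over a whole class of laws is Hodges and Lehmann (1956).

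*Johnson and Rogers (1951) and Klaassen, Mokveld and van Es (2000).* The first paper solves the moment problem for unimodal laws. The second proves the sharp inequality $\gamma_3^2\le\gamma_4+186/125$, whose extremal law is a uniform with an atom at an endpoint. Our extremal sequence belongs to the same family.

*Kosov (2026).* For a bounded unimodal density $f$ and $p\in\mathcal P_S$, his Theorem 1.6 gives $\|p'\|_{L^2(f)}\le24\|f\|_\infty S^2\|p\|_{L^2(f)}$. Hence $R_S\le576\,\sigma^2\|f\|_\infty^2S^4$, and $R_S\le576\,S^4$ for log-concave laws. This is the closest result we know that covers all degrees. His proof, like ours, starts from the classical representation of a unimodal density as a mixture of uniforms.

## 3 The efficiency ceiling for unimodal errors

We use the following assumptions.

- **A1** (*errors*) The errors are i.i.d. and independent of the design, with mean zero and $\sigma^2>0$.
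- **A2** (*moments*) $\mathbb Ee^{2S}<\infty$.
- **A3** (*shape*) The distribution function of $e$ is convex to the left of some point and concave to its right. An atom at that point is allowed.

Such a law has an absolutely continuous component, so $F_S$ is non-singular.

### 3.1 Main theorem

For $0<\varepsilon\le1$ let $G_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon\,\mathrm U(0,1)$.

**Theorem 1 (Unimodal ceiling).** *Under A1–A3, for every $S\ge1$,*
$$g_S\ \ge\ \binom{S+2}{3}^{-2}.$$
*Equivalently, $\sigma\,|\mathbb Ep'(e)|\le B_S\sqrt{\operatorname{Var}p(e)}$ for all $p\in\mathcal P_S$. For every $S$ we have $R_S(G_\varepsilon)\to B_S^2$ as $\varepsilon\downarrow0$. The constant remains best possible over smooth, positive unimodal densities.*

**Corollary 1 (Gauss–Markov inequality at degree $S$).** *Let $y_i=\mathbf x_i^\top\beta+e_i$ with a fixed design of full column rank. Suppose the errors are independent, have mean zero and variances $\sigma_i^2>0$, and satisfy A2–A3. Their laws may differ. Let $T$ be a polynomial of degree at most $S$ in each $y_i$, with $\mathbb E_\beta T=c^\top\beta$ for all $\beta$ under these laws. Then*
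$$\operatorname{Var}_\beta T\ \ge\ B_S^{-2}\;c^\top\Bigl(\sum_i\mathbf x_i\mathbf x_i^\top/\sigma_i^2\Bigr)^{-1}c .$$
*No larger constant depending only on $S$ is valid.*

The coefficients of $T$ may depend on the error laws, so the corollary also applies when those laws are known.

*Proof sketch.* (Full proof in Supplement S1.) Draw two independent points under the graph of the density. Given their heights, their abscissae are uniform on two nested intervals. We first show that the $L^2$ norm of a polynomial on an interval dominates that of an explicitly shrunken tangent line at any point of the interval. This gives the constant $B_S$ for a nested pair, with the *larger* of the two squared mean derivatives. An inequality for maxima then allows us to average over the heights without losing a constant. ∎

### 3.2 What Theorem 1 adds beyond the moment and Markov inequalities

At $S=2$ the bound reads $16\gamma_3^2\le15(2+\gamma_4)$. This case can be extracted from the Johnson–Rogers moment region. At degree $S$, however, $R_S$ is a rational function of $2S-2$ standardized moments, and a description of the region does not evaluate its supremum. Theorem 1 evaluates it for all $S$.

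Kosov's inequality controls the larger quantity $\|p'\|_{L^2(f)}$, but its factor $\sigma\|f\|_\infty$ is unbounded over unimodal laws. Theorem 1 shows that the bound on $R_S$ without this factor has order $S^6$, and gives its exact value.

### 3.3 Where the ceiling stops

Two modes are enough to remove it. Let $e$ be a Bernoulli$(1/3)$ variable plus independent $\mathcal N(0,\delta^2)$ noise, and take $p(x)=x^2-x$. As $\delta\to0$, we have $\mathbb Ep'(e)=-1/3$, $\sigma^2\to2/9$ and $\operatorname{Var}p(e)\to0$. Hence $R_2\to\infty$.

## 4 A lower ceiling for log-concave errors

Log-concave laws satisfy A2–A3 for every $S$. Let $\Lambda_S$ be the supremum of $R_S$ over them. The relevant laws are the truncated exponentials
$$f_\tau(x)=\frac{\tau\exp(\tau x)}{2\sinh\tau},\qquad -1\le x\le1,$$
which have variance $v_\tau=\tau^{-2}-\sinh^{-2}\tau$. At $\tau=0$ we take limits and obtain the uniform law.

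### 4.1 General log-concave laws

Define
$$c(\tau)=\tfrac12\,v_\tau\,\tau\coth\tau,\qquad c_*=\max_{\tau\ge0}c(\tau).$$
The maximum exists because $c(\tau)\to0$ as $\tau\to\infty$. It exceeds $1/6$ because $c(\tau)=1/6+\tau^2/45+O(\tau^4)$ near zero. Numerically, $c_*\approx0.1855$ at $\tau\approx1.49$.

**Theorem 2 (Log-concave ceiling).** *As $S\to\infty$,*
$$\Lambda_S=c_*S^2+O(S^{3/2}).$$
*The same expansion holds for $R_S(f_\tau)$ when $\tau$ maximizes $c$.*

The proof is in Supplement S2. Only the two steep edges of a density contribute at order $S^2$, and a log-affine density maximizes their contribution.

At degree two, a classical sign-change argument applies (Karlin, Proschan and Barlow, 1961; Eskenazis, Nayar and Tkocz, 2018). We record its consequence for comparison with the exponential value $2$.

**Proposition 1 (SLS under log-concavity).** $\Lambda_2=\sup_\tau R_2(f_\tau)$.

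Numerically, this supremum is about $2.146$.

### 4.2 The symmetric regime

**Theorem 3 (The uniform law is extremal).** *If the error law is symmetric and log-concave, then $R_S\le U_S$ for every $S\ge1$. The uniform law attains equality.*

*Proof sketch.* (Full proof in Supplement S3.) Degree three follows from moment inequalities. For higher degrees, an extreme-point argument reduces the problem to densities that are flat, then exponential, then zero. When the flat part is long, we compare the leading coefficients of the optimal polynomials on the different level sets. Otherwise we bound (1) by an explicit representation of the functional $p\mapsto\mathbb Ep'(e)$. ∎

## 5 Exact examples

Put $\omega=(1-\varepsilon)/\varepsilon$ and $d_j=\omega j(j+1)+1-(-1)^j$. Supplement S1 shows that
$$R_S(G_\varepsilon)=\varepsilon^2\Bigl(\frac13-\frac\varepsilon4\Bigr)\left[\sum_{j=1}^S(2j+1)d_j^2-\frac{\omega\bigl\{\sum_{j=1}^S(2j+1)d_j\bigr\}^2}{1+\omega(S+1)^2}\right].\tag{3}$$

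**Table 1.** Asymptotic efficiencies over OLS, rounded from exact values. The first two rows are from Zabolotnii (2026a).

| Error law | $1/g_2$ | $1/g_3$ | $g_2/g_3$ |
|---|---|---|---|
| Exponential | 2.00 | 3.00 | 1.50 |
| Uniform | 1.00 | 3.33 | 3.33 |
| $G_{0.5}$ | 2.69 | 23.28 | 8.66 |
| $G_{0.1}$ | 11.80 | 78.24 | 6.63 |
| $G_{0.01}$ | 15.54 | 97.66 | 6.28 |
| Unimodal supremum | 16 | 100 | not determined |

The degree-three reserve $g_2/g_3-1$ is $30$–$50\%$ on the four right-skewed laws of Zabolotnii (2026a, Table 1). On the right-skewed unimodal law $G_{0.5}$ it is $766\%$.

## 6 Discussion

### 6.1 The ceilings belong to the span

By (1), the bounds apply to every slope estimating equation built from a degree-$S$ polynomial in the residual. They therefore cover SLS and the efficient generalized method of moments on the same span. Corollary 1 shows that, among unbiased polynomial estimators, products of different observations do not break the unimodal ceiling either. Its proof also gives the corresponding inequalities with $\Lambda_S$ or $U_S$ in place of $B_S^2$ on the two smaller classes.

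### 6.2 Limitations: three boundaries

First, Theorems 1–3 concern population constants. A feasible plug-in estimator is not a polynomial in the data, and we do not bound its finite-sample efficiency. Second, for general log-concave laws and $S\ge3$ we obtain the leading term of $\Lambda_S$, not its exact value. Third, we bound the total gain over OLS. For the ratio $g_2/g_3$, our results only place the unimodal supremum between $8.66$ and $100$.

## 7 Conclusion

For unimodal errors with finite moments of order $2S$, degree-$S$ PMM can improve on OLS by a factor arbitrarily close to $\binom{S+2}{3}^2$, and by no more. Log-concavity lowers the ceiling to $c_*S^2+O(S^{3/2})$. With symmetry as well, the uniform law is optimal at every degree. It remains open whether truncated exponentials maximize $R_S$ over all log-concave laws for each $S\ge3$.

---

# Supplementary material

## S1 Proofs for Sections 3 and 5

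Theorem 1 is trivial for $S=1$. In the lemmas let $S\ge2$ and $B=B_S$. By (2), $U_S\le B/S\le B^2/4$. So if $X$ is uniform on an interval of length $t$, then (1) gives
$$\operatorname{Var}p(X)\ge\frac{t^2}{12U_S}(\mathbb Ep'(X))^2\ge\frac{t^2}{3B^2}(\mathbb Ep'(X))^2,\qquad p\in\mathcal P_S.\tag{S.1}$$

### S1.1 Three lemmas

**Lemma S1 (Shrunken tangent).** *For $r\in\mathcal P_S$, a compact interval $I$ and any $y\in I$,*
$$\int_Ir(x)^2dx\ \ge\ \int_I\Bigl\{\frac{2r(y)}{S+1}+\frac{r'(y)}{B}(x-y)\Bigr\}^2dx .$$
*For $I=[0,1]$ and $y=0$, equality is attainable with any prescribed $r(0)$ and $r'(0)$.*

*Proof.* Split $I$ at $y$ and change variables affinely on each part. It then suffices to treat $I=[0,1]$ and $y=0$. The polynomials $L_j(x)=P_j(1-2x)$ are orthogonal on $[0,1]$, with
$$\int_0^1L_j^2=\frac1{2j+1},\qquad L_j(0)=1,\qquad L_j'(0)=-j(j+1).$$
Induction on $S$ gives
$$\sum_{j=0}^S(2j+1)=(S+1)^2,\quad\sum_{j=0}^S(2j+1)j(j+1)=3(S+1)B,\quad\sum_{j=0}^S(2j+1)j^2(j+1)^2=12B^2 .$$
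Consider the functionals $\xi=r(0)/(S+1)$ and $\eta=r'(0)/B$ on $\mathcal P_S\subset L^2[0,1]$. Their representers have Gram matrix
$$\begin{pmatrix}1&-3\\-3&12\end{pmatrix},\qquad\text{with inverse}\qquad\begin{pmatrix}4&1\\1&1/3\end{pmatrix}.$$
Projecting $r$ onto the span of the representers yields
$$\int_0^1r^2\ge4\xi^2+2\xi\eta+\tfrac13\eta^2=\int_0^1(2\xi+\eta x)^2dx,$$
with equality on that span. ∎

**Lemma S2 (Nested intervals).** *Let $X$ and $Y$ be independent and uniform on intervals $I$ and $J\subseteq I$. For $p\in\mathcal P_S$,*
$$B^2\,\mathbb E\{p(X)-p(Y)\}^2\ \ge\ \max\bigl\{(\mathbb Ep'(X))^2,(\mathbb Ep'(Y))^2\bigr\}\;\mathbb E(X-Y)^2 .$$

*Proof.* Rescale so that $I=[-\frac12,\frac12]$. Let $J$ have midpoint $m$ and length $t$. Then
$$\mathbb E(X-Y)^2=\tfrac1{12}+\mathbb EY^2=\tfrac1{12}+m^2+\tfrac{t^2}{12}\le\tfrac13 .$$
Since $\mathbb E\{p(X)-p(Y)\}^2\ge\operatorname{Var}p(X)$, the bound involving $\mathbb Ep'(X)$ follows from (S.1).

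For the other bound, put $r=p-\mathbb Ep(Y)$ and $\bar\eta=\mathbb Ep'(Y)/B$. Then
$$\mathbb E\{p(X)-p(Y)\}^2=\mathbb Er(X)^2+\operatorname{Var}p(Y).$$
For $\alpha\in\mathbb R$ define
$$Q=\frac{2r(Y)}{S+1}+\frac{r'(Y)}B(X-Y),\qquad\psi=\alpha+12(1+\alpha Y)X .$$
Lemma S1, applied conditionally on $Y$, gives $\mathbb EQ^2\le\mathbb Er(X)^2$. Also $\mathbb E[\psi\mid Y]=\alpha$ and $\mathbb E[(X-Y)\psi\mid Y]=1$. Since $\mathbb Er(Y)=0$, it follows that $\mathbb E[Q\psi]=\bar\eta$. Finally,
$$\min_\alpha\mathbb E\psi^2=\min_\alpha\bigl\{\alpha^2(1+t^2)+12(1+\alpha m)^2\bigr\}=\Bigl(\frac1{12}+\frac{m^2}{1+t^2}\Bigr)^{-1}.$$
By Cauchy–Schwarz and $m^2\le1/4$,
$$\mathbb Er(X)^2\ge\bar\eta^2\Bigl(\frac1{12}+\frac{m^2}{1+t^2}\Bigr)\ge\bar\eta^2\Bigl(\frac1{12}+m^2-\frac{t^2}4\Bigr).$$
By (S.1), $\operatorname{Var}p(Y)\ge\bar\eta^2t^2/3$. These two lower bounds sum to $\bar\eta^2\,\mathbb E(X-Y)^2$. ∎

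**Lemma S3 (Averaging a maximum).** *Let $(X_1,W_1)$ and $(X_2,W_2)$ be i.i.d., with $W_1\ge0$ and $\operatorname{Var}X_1=\sigma^2<\infty$. Then*
$$\mathbb E\bigl[(X_1-X_2)^2\max(W_1,W_2)\bigr]\ge2\sigma^2\,\mathbb EW_1 .$$

*Proof.* Assume $\mathbb EX_1=0$. For $w\ge0$,
$$\mathbb E[(X_1-X_2)^2;\,W_1,W_2\le w]=2\,\mathbb P(W_1\le w)\,\mathbb E[X_1^2;W_1\le w]-2\bigl(\mathbb E[X_1;W_1\le w]\bigr)^2,$$
which is at most $2\sigma^2\,\mathbb P(W_1\le w)$. Subtracting from $\mathbb E(X_1-X_2)^2=2\sigma^2$ gives
$$\mathbb E[(X_1-X_2)^2;\,\max(W_1,W_2)>w]\ge2\sigma^2\,\mathbb P(W_1>w).$$
Now integrate over $w$. ∎

### S1.2 Proof of Theorem 1

*Step 1 (the bound).* An atom at the mode $m$ can be spread uniformly over $[m,m+\delta]$. This preserves unimodality, and the moments converge as $\delta\to0$. We may therefore assume a unimodal density $f$.

Let $(X_i,H_i)$, $i=1,2$, be independent and uniform on $\{(x,h):0<h<f(x)\}$. Given $(H_1,H_2)$, the $X_i$ are independent and uniform on the nested bounded intervals $\{f>H_i\}$. Put $W_i=(\mathbb E[p'(X_i)\mid H_i])^2$. Apply Lemma S2 conditionally, then Lemma S3, then Jensen's inequality:
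$$2B^2\operatorname{Var}p(e)=B^2\,\mathbb E\{p(X_1)-p(X_2)\}^2\ge\mathbb E\bigl[(X_1-X_2)^2\max(W_1,W_2)\bigr]\ge2\sigma^2\,\mathbb EW_1\ge2\sigma^2(\mathbb Ep'(e))^2 .$$

*Step 2 (sharpness).* By Lemma S1 there is $p\in\mathcal P_S$ with $p(0)=0$, $p'(0)=B$ and $\int_0^1p^2=1/3$. Under $G_\varepsilon$ we have $\sigma^2=\varepsilon/3-\varepsilon^2/4$ and $\mathbb Ep(e)^2=\varepsilon/3$. Therefore
$$R_S(G_\varepsilon)\ge\bigl(1-\tfrac34\varepsilon\bigr)\bigl\{(1-\varepsilon)B+\varepsilon p(1)\bigr\}^2\longrightarrow B^2 .$$
Convolution with a Gaussian preserves unimodality (Ibragimov, 1956) and produces a smooth positive density. Letting the Gaussian variance tend to zero proves the last assertion. ∎

### S1.3 Proof of Corollary 1

Let $\psi_i\in\mathcal P_S$ satisfy $\mathbb E[\psi_i(e_i)q(e_i)]=\mathbb Eq'(e_i)$ for all $q\in\mathcal P_S$. Then $\psi_i(e_i)$ has mean zero. By (1) and Theorem 1, its variance $\Pi_i$ is at most $B_S^2/\sigma_i^2$.

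Put $\Gamma=\sum_i\mathbf x_i\psi_i(e_i)$. Conditioning on all errors but the $i$-th in each term gives
$$\mathbb E_\beta[T\Gamma]=\sum_i\mathbf x_i\,\mathbb E_\beta\,\partial_iT=\nabla_\beta\,\mathbb E_\beta T=c .$$
Cauchy–Schwarz now yields $\operatorname{Var}_\beta T\ge c^\top(\sum_i\Pi_i\mathbf x_i\mathbf x_i^\top)^{-1}c$, which proves the inequality.

For sharpness take $y_i=\beta+e_i$ with centered $G_\varepsilon$ errors, and write $\psi$ and $\Pi$ for the common values. Set
$$T=\bar y+\frac1{N\Pi}\sum_i\psi(y_i-\bar y).$$
Its bias does not depend on $\beta$ and can be subtracted. The errors are bounded and $\mathbb E\psi'(e)=\Pi$. Taylor expansion therefore shows that $T-\beta-(N\Pi)^{-1}\sum_i\psi(e_i)$ is $O(1/N)$ in $L^2$. Thus $\operatorname{Var}T/\operatorname{Var}\bar y\to1/R_S(G_\varepsilon)$. Now let $\varepsilon\downarrow0$. ∎

### S1.4 Proof of formula (3)

For $p=\sum_{j=0}^Sa_jL_j$, under $G_\varepsilon$,
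$$\mathbb Ep'(e)=-\varepsilon\sum_jd_ja_j,\qquad\mathbb Ep(e)^2=\varepsilon\Bigl\{\sum_j\frac{a_j^2}{2j+1}+\omega\Bigl(\sum_ja_j\Bigr)^2\Bigr\}.$$
The quadratic form is diagonal plus rank one. Inverting it in (1) by the Sherman–Morrison formula gives (3). ∎

## S2 Proofs of Theorem 2 and Proposition 1

We use the standard envelope for log-concave densities with mean zero and variance one (see Kim and Samworth, 2016). There is an absolute constant $C_0$ such that every such density satisfies
$$f(x)\le C_0\exp(-|x|/C_0).\tag{S.2}$$

**Lemma S4 (Edge heights).** *If $f$ is a continuous log-concave probability density on $[a,b]$ with variance $v$, then $v\{f(a)+f(b)\}/(b-a)\le c_*$.*

*Proof.* Rescale to $[-1,1]$ and choose $\tau\in\mathbb R$ so that $f_\tau$ has the same mean as $f$. For $f=f_\tau$ the expression equals $c(|\tau|)$.

Suppose $f\ne f_\tau$. The set $\{f\ge f_\tau\}$ is an interval $[x_1,x_2]$. If $x_1=-1$, then $(x-x_2)(f-f_\tau)$ is non-positive with integral zero, which is impossible. Similarly $x_2\ne1$. Hence $f(\pm1)<f_\tau(\pm1)$. Integrating $(x-x_1)(x-x_2)(f-f_\tau)\le0$ gives $v\le v_\tau$. ∎

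### S2.1 Proof of Theorem 2

*Step 1 (locating the edges).* Convolve the density with a narrow Gaussian, multiply by $\exp(-\delta x^2)$, and standardize. By continuity of $R_S$, we may assume that $f=\exp(-V)$ has mean zero and variance one, where $V$ is smooth and convex and $V'$ maps onto $\mathbb R$.

Put $\lambda=\sqrt S$. Choose $a<b$ with $V'(a)=-\lambda$ and $V'(b)=\lambda$. Write $\ell=b-a$ and $\Omega=\mathbb R\setminus[a,b]$. All constants in Steps 1–3 are absolute.

For $t\ge0$, convexity gives $f(b+t)\le f(b)\exp(-\lambda t)$, and likewise to the left of $a$. By (S.2), $(1+x^2)f(x)$ is bounded. Hence $\int_\Omega(1+x^2)f=O(1/\lambda)$. The conditional law on $[a,b]$ therefore has variance $1+O(1/\lambda)$, and its density is at least $f$ there. For large $S$, Lemma S4 gives
$$\frac{f(a)+f(b)}\ell\le c_*+O(1/\lambda).\tag{S.3}$$

*Step 2 (an inequality on the edges).* Let $d=1+\lambda\ell$. The Jacobi polynomial $P_j^{(0,d)}(2u-1)$ equals $1$ at $u=1$, and has squared norm $1/(2j+d+1)$ for the weight $u^d$ on $[0,1]$. Thus, for $r\in\mathcal P_S$,
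$$r(1)^2\le K\int_0^1r(u)^2u^d\,du,\qquad K=(S+1)(S+2+\lambda\ell).$$
Apply this on $[a,z]$ with $z\ge b$, and write $u=(x-a)/\ell$. For $p\in\mathcal P_S$,
$$p(z)^2\le\frac K\ell\Bigl(\int_a^bp^2u^d\,dx+\int_b^zp^2\,dx\Bigr).$$
On $[a,b]$ we have $|V'|\le\lambda$, so $f(b)u^{\lambda\ell}\le f(b)\exp\{-\lambda(b-x)\}\le f(x)$. Integrating against $|f'(z)|\,dz$ gives
$$\int_b^\infty p^2|f'|\le\frac K\ell\Bigl(\int_a^bu\,p^2f+\int_b^\infty p^2f\Bigr).$$
The corresponding inequality at $a$ has $1-u$ in place of $u$. Their sum is
$$\int_\Omega p^2|f'|\le\frac K\ell\int p^2f.\tag{S.4}$$

*Step 3 (upper bound).* Let $\int p^2f=1$. We have $\mathbb Ep'(e)=-\int pf'$. The interval $[a,b]$ contributes at most $\lambda$ in absolute value. Since $\int_\Omega|f'|=f(a)+f(b)$, Cauchy–Schwarz and (S.2)–(S.4) give
$$\Bigl(\int_\Omega pf'\Bigr)^2\le\frac{K\{f(a)+f(b)\}}\ell\le(S+1)(S+2)\{c_*+O(1/\lambda)\}+O(\lambda S).$$
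Hence $|\mathbb Ep'(e)|\le\sqrt{c_*}\,S+O(\sqrt S)$ uniformly in $f$. By (1), $\Lambda_S\le c_*S^2+O(S^{3/2})$.

*Step 4 (lower bound).* Fix $\tau$ and let
$$k(x)=\sum_{j=0}^S(j+\tfrac12)P_j(x)=\tfrac{S+1}2P_S^{(1,0)}(x).$$
Then
$$k(1)=\int_{-1}^1k^2=\frac{(S+1)^2}2,\qquad|k(-1)|=\int_{-1}^1(1-x)k^2=\frac{S+1}2 .$$
Since $f_\tau$ is Lipschitz on $[-1,1]$, we have $\int k(\pm x)^2f_\tau(x)\,dx=f_\tau(\pm1)S^2/2+O(S)$. Cauchy–Schwarz on each half of $[-1,1]$ gives $\int|k(x)k(-x)|\,dx=O(S^{3/2})$.

Take $p(x)=k(x)-k(-x)$ and note that $f_\tau(1)+f_\tau(-1)=\tau\coth\tau$. Then
$$\mathbb Ep(e)^2=\tfrac12S^2\tau\coth\tau+O(S^{3/2}),$$
$$\mathbb Ep'(e)=\bigl[pf_\tau\bigr]_{-1}^1-\tau\,\mathbb Ep(e)=\tfrac12S^2\tau\coth\tau+O(S).$$
By (1), $R_S(f_\tau)\ge c(\tau)S^2-O(S^{3/2})$. ∎

### S2.2 Proof of Proposition 1

Let $f$ be a standardized log-concave density, reflected so that $\gamma_3\ge0$. The exponential law is a limit of standardized $f_\tau$, so we may assume that $f$ is not exponential.

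First let $g$ be the standardized exponential density on $[-1,\infty)$. Within its support, $\{f\ge g\}$ is an interval with endpoints $x_1\le x_2$; if it is empty, take $x_1=x_2$. If $x_2=\infty$, then $(x+1)(x-x_1)(f-g)\ge0$ has integral zero, which is impossible. So $x_2<\infty$, and integrating $(x+1)(x-x_1)(x-x_2)(f-g)\le0$ gives $\gamma_3<2$.

By continuity, some standardized $f_\tau$ has the same skewness as $f$. Now let $g$ denote this density, with support $[a,b]$, and define $x_1,x_2$ as before. Then
$$(x-a)(x-x_1)(x-x_2)(x-b)(f-g)\ge0 .$$
Integration gives $\gamma_4(f)\ge\gamma_4(g)$, and hence $R_2(f)\le R_2(g)$. ∎

## S3 Proof of Theorem 3

Under symmetry, the even part of $p$ has zero mean derivative and is orthogonal to the odd part. It suffices to consider odd $p$ and odd $S\ge3$. We use Khinchine's representation $|e|=UZ$ in law, where $U\sim\mathrm U(0,1)$ is independent of $Z\ge0$.

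*Step 1 (degree three).* Let $\sigma=1$ and $\kappa=\mathbb Ee^4$. Since $\mathbb Ee^{2j}=\mathbb EZ^{2j}/(2j+1)$, Cauchy–Schwarz gives $\kappa\ge9/5$ and $\mathbb Ee^6\ge25\kappa^2/21$. Symmetric log-concave laws have $\kappa\le6$ (Karlin, Proschan and Barlow, 1961). Using the orthogonal polynomials $x$ and $x^3-\kappa x$ in (1),
$$R_3=1+\frac{(\kappa-3)^2}{\mathbb Ee^6-\kappa^2}\le1+\frac{21}4\Bigl(1-\frac3\kappa\Bigr)^2\le\frac{10}3 .$$
From now on, $S\ge5$ and $M=3U_S=(S+1)(S+2)/2\ge21$.

*Step 2 (reduction to two parameters).* This is the extreme-point method of Fradelizi and Guédon (2006), used for the same class by Madiman, Nayar and Tkocz (2021). By truncation and continuity, assume that $|e|\le L$ and $\sigma=1$. Fix the odd $p$ attaining the last maximum in (1).

Let $\mathcal F$ be the set of non-increasing log-concave densities on $[0,L]$ with second moment one. It is uniformly bounded by (S.2), and compact in $L^2$ by Helly's theorem. Among the maximizers of $\int(2p'-p^2)f$ on $\mathcal F$, choose one that maximizes $\int f^2$. By (1), it suffices to bound $R_S$ when $|e|$ has this density.

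Write $f=\exp(-V)$ on its support $[0,b)$. Suppose that the right derivative $V'$ takes two positive values $\lambda_1<\lambda_2$. The three functions
$$1,\qquad\int_0^x\min(V',\lambda_1),\qquad\int_0^x\min(V',\lambda_2)$$
are linearly independent. Some non-zero combination $\phi$ therefore satisfies $\int\phi f=\int x^2\phi f=0$.

This $\phi$ is bounded, with $|\phi'|\le CV'$ and $|\phi''|\le CV''$ as measures. For small $|\delta|$, the function $V-\log(1+\delta\phi)$ is thus non-decreasing and convex. Both densities $f(1\pm\delta\phi)$ lie in $\mathcal F$ and must be maximizers. One of them has a larger $L^2$ norm than $f$, a contradiction.

So either $f$ is uniform, and we are done, or after rescaling and dropping the normalizing constant,
$$f(x)=\exp\{-(x-a)_+\}\,\mathbf 1_{[0,b)}(x),\qquad b=a+s,\quad a\ge0,\quad s>0 .$$
For $x\ge0$ this equals $\mathbb P(Y>x)$, where $Y=a+\min(\mathcal E,s)$ and $\mathcal E$ is standard exponential. The variable $Z$ has the size-biased law of $Y$.

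*Step 3 (the case $a\ge\frac M4\min(s,2)$).* For odd $p\in\mathcal P_S$ and $z>0$, expand
$$p(x)=\sum_{j\le S,\ j\text{ odd}}(2j+1)\,q_j(z)P_j(x/z).$$
Comparing leading coefficients gives $q_S(z)=qz^S$, with $q$ independent of $z$. Hence
$$\frac1z\int_0^z(2p'-p^2)=\sum_j(2j+1)\Bigl\{\frac1{z^2}-\Bigl(q_j(z)-\frac1z\Bigr)^2\Bigr\}\le\frac M{z^2}-(2S+1)\Bigl(qz^S-\frac1z\Bigr)^2 .$$
Let $\tilde Z$ be an independent copy of $Z$. Put $k=(S+1)/2$ and
$$\Delta_j=\mathbb EZ^{4j-2}\,\mathbb EZ^{-2}-(\mathbb EZ^{2j-2})^2=\frac12\,\mathbb E\,\frac{(Z^{2j}-\tilde Z^{2j})^2}{Z^2\tilde Z^2}.$$
Average the preceding inequality over $Z$, maximize over $q$, and use $3\sigma^2=\mathbb EZ^2$. This gives
$$3R_S\le M(1+\Delta_1)-(2S+1)\,\Delta_k\,\frac{\mathbb EZ^2}{\mathbb EZ^{2S}} .$$
Since $Z\ge a$, we have $\Delta_k\ge k^2a^{2S-2}\Delta_1$. It therefore suffices to prove
$$\rho:=\frac{\mathbb E(Y/a)^{2S+1}}{\mathbb E(Y/a)^3}\ \le\ \frac{(2S+1)k^2}M=\frac{(2S+1)(S+1)}{2(S+2)} .\tag{S.5}$$
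The right side is $33/7$ for $S=5$ and at least $20/3$ for $S\ge7$.

If $a\ge Ms/4$, then $Y/a\le1+4/M$. Hence
$$\rho\le\exp\{8(S-1)/M\}\le\exp(32/21)<4.6<33/7 .$$

Otherwise $a\ge M/2$. The number $\rho$ is the moment of order $2S-2$ of the law of $Y/a$ weighted by its cube. Removing the truncation increases this weighted law stochastically, and gives a density proportional to $x^3\exp(-ax)$ on $[1,\infty)$. Decreasing $a$ to $M/2$ increases it again. Thus
$$\rho\le I_{2S+1}/I_3,\qquad I_n=\mathbb E(1+2\mathcal E/M)^n .$$
For $S\ge7$,
$$\rho\le I_{2S+1}\le\{1-2(2S+1)/M\}^{-1}\le6 .$$
For $S=5$, the recursion $I_0=1$, $I_n=1+2nI_{n-1}/21$ gives $I_3>1.34$ and $I_{11}<5.42$, so $\rho<4.1$. This proves (S.5).

*Step 4 (the case $a<\frac M4\min(s,2)$).* Put $u=\exp(-s)$, $w=1-u$ and $D=\mathbb EY^3/(\mathbb EY)^2$. We have $\int f=\mathbb EY=a+w$ and $\int x^2f=\mathbb EY^3/3$. Therefore
$$3R_S=D\,\max_{p\text{ odd}}\frac{(\int p'f)^2}{\int p^2f}.$$
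On $[0,b]$ define
$$h(x)=\frac1b\sum_{j\le S,\ j\text{ odd}}(2j+1)P_j(x/b)=\frac1bP_{S+1}'(x/b).$$
Then $\int_0^bph=p(b)$ for odd $p\in\mathcal P_S$, and $\int_0^bh^2=M/b$. Integration by parts gives $\int p'f=\int_0^bp\psi$, where $\psi=uh+f\mathbf 1_{[a,b]}$.

We need the classical bound $P_n(t)\ge-1/2$ for $t\in[0,1]$. It holds because $P_n(\langle\cdot,\cdot\rangle)$ is positive semidefinite on the unit sphere of $\mathbb R^3$: three unit vectors with mutual inner product $t$ give $3+6P_n(t)\ge0$.

By Cauchy–Schwarz, and since $f\ge u$ on $[0,b)$,
$$\frac{3R_S}D\le\int_0^b\frac{\psi^2}f\le\frac{uM}b+2u\{1-P_{S+1}(a/b)\}+w\le\frac{uM}b+1+2u .$$
It remains to show that
$$\frac1D-\frac ub\ \ge\ \frac{1+2u}M .\tag{S.6}$$

*Suppose $s\le2$.* The function $(3-s)\exp(s)-3-2s$ vanishes with its derivative at $0$. It is convex on $[0,1]$, concave on $[1,2]$ and positive at $2$, so it is non-negative on $[0,2]$. This says that $3w\ge s(1+2u)$, or equivalently $w-us\ge sw/3$.

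Since $Y\le b$, we have $D\le b^2/(a+w)$. With $t=a/s\in[0,M/4]$,
$$\frac1D-\frac ub\ge\frac{aw+w-us}{b^2}\ge\frac{w(a+s/3)}{(a+s)^2}\ge(1+2u)\,\frac{t+1/3}{3(t+1)^2}.$$
So (S.6) follows from $3(t+1)^2\le M(t+1/3)$. By convexity it is enough to check the endpoints. At $t=0$ the inequality is $M\ge9$. At $t=M/4$ it is $3M^2-56M-144\ge0$. Both hold for $M\ge21$.

*Suppose $s>2$.* Then $a<M/2$, $b>a+2$ and $u<1/7$, so the right side of (S.6) is below $9/(7M)$. The variables $\min(\mathcal E,s)$ and $w\mathcal E$ have the same mean. Their survival functions cross once, and the first is smaller in convex order. Consequently
$$D\le(a+w)+\frac{3w^2}{a+w}+\frac{2w^3}{(a+w)^2}\le(a+1)+\frac3{a+1}+\frac2{(a+1)^2}.$$
If $a\ge3$, then $D\le a+2$, and
$$\frac1D-\frac ub\ge\frac{1-u}{a+2}\ge\frac{6/7}{M/2+2}\ge\frac{36}{25M}>\frac9{7M}.$$
If $a<3$, then $D\le6$, and
$$\frac1D-\frac ub\ge\frac16-\frac1{14}=\frac2{21}>\frac9{7M}.$$
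This proves (S.6) and the theorem. ∎

## References

Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Sharp comparison of moments and the log-concave moment problem. *Adv. Math.* 334, 389–416.

Fradelizi, M. and Guédon, O. (2006). A generalized localization theorem and geometric inequalities for convex bodies. *Adv. Math.* 204, 509–529.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27, 324–335.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.* 1, 255–260.

Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. *Ann. Math. Statist.* 22, 433–439.

Kagan, A. M. (1976). Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments. *Problems Inform. Transmission* 12(2).

Kagan, A. M., Yu, T., Barron, A. and Madiman, M. (2013). Contribution to the theory of Pitman estimators. arXiv:1302.3238.

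Karlin, S., Proschan, F. and Barlow, R. E. (1961). Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11, 1023–1033.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44, 2756–2779.

Klaassen, C. A. J., Mokveld, P. J. and van Es, B. (2000). Squared skewness minus kurtosis bounded by 186/125 for unimodal distributions. *Statist. Probab. Lett.* 50, 131–135.

Kosov, E. (2026). Dimension-free Markov–Bernstein inequalities for product measures. arXiv:2606.13575.

Kunchenko, Y. (2002). *Polynomial Parameter Estimations of Close to Gaussian Random Variables.* Shaker, Aachen.

Madiman, M., Nayar, P. and Tkocz, T. (2021). Sharp moment-entropy inequalities and capacity bounds for symmetric log-concave distributions. *IEEE Trans. Inform. Theory* 67, 81–94.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

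Wang, L. and Leblanc, A. (2008). Second-order nonlinear least squares estimation. *Ann. Inst. Statist. Math.* 60, 883–900.

Zabolotnii, S. (2026a). Second-order least squares as a special case of the polynomial maximization method. arXiv:2606.11421, version of September 16, 2026.

Zabolotnii, S. (2026b). Rank-one variance inflation in polynomial estimation of signal parameters with a sign-preserving fractional-power basis. arXiv:2610.05511.

Zabolotnii, S. (2026c). Optimal experimental design for the polynomial maximization method: a higher-order reserve beyond second-order design theory. arXiv:2610.33921.
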